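# Every Convex Body Is a Hyperplane Section of the Valid States of a Predictive State Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The state vectors from which a predictive state representation (PSR) outputs genuine probabilities form a convex set. We prove a converse, with optimal dimensions. For $d\ge2$, every $d$-dimensional convex body is affinely equivalent to a hyperplane section, through the interior, of the valid set of a minimal PSR with real parameters and size (state dimension) $d+2$. Size $d+1$ does not suffice. At size $d+3$, one model serves for all sets: a fixed hidden Markov model with positive rational parameters has an affine copy of every nonempty compact convex subset of $\mathbb R^d$ as a face of its valid set. No countable family of smaller models has every $d$-dimensional convex body as a section. Lastly, the convex bodies that arise as rational sections for rational models are exactly those cut out by a recursively enumerable family of rational half-spaces, and size $d+4$ suffices for them. As a consequence, there is a fixed rational PSR of size five for which no algorithm approximates the projection onto the valid set to arbitrary precision.

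---

Predictive state representations (Littman, Sutton, & Singh 2001) track a dynamical system with a vector that is updated by matrix multiplication. Not every vector yields probabilities. Wolfe (2010) gave necessary and sufficient constraints for a state vector to be valid, and proved that the valid vectors form a convex set. He proposed projecting a drifting state back onto this set, with the infinitely many non-negativity constraints approximated by those of short tests. Since finitely many matrices generate all the constraints, one might expect the set to have much more structure than convexity.

Some limits are known. Validity can be expressed through invariant cones (Jaeger 2000), and it is undecidable when the parameters are the input (Wiewiora 2007; see also Massar 2026). For probabilistic automata, the maximum acceptance probability cannot be approximated (Condon & Lipton 1989; Madani, Hanks, & Condon 2003), and exact threshold questions are undecidable even for a fixed automaton with a variable start vector (Rote 2024). The closest geometric result is due to Fanizza, Lumbreras, & Winter (2022). They realize the exponential cone and the power cones at size three, so valid sets need not be semialgebraic. These results give particular shapes and hard questions, but they do not say which shapes occur.

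This paper determines the convex bodies that occur as sections of valid sets. For $d\ge 2$, all $d$-dimensional bodies occur at size $d+2$ (Theorem 5), and all occur in one hidden Markov model of size $d+3$ (Theorem 6). The Appendix shows that both sizes are optimal. For rational parameters, recursive enumerability is the only restriction (Theorem 7), which limits both projection and the use of short tests (Corollary 8).

Universality has a history in convex geometry. Bessaga (1958), Grünbaum (1958), and Klee (1960) showed that the sections through the interior of one finite-dimensional body cannot be universal. Grząślewicz (1981) constructed a compact convex set in $\mathbb R^{d+2}$ whose sections, when allowed to lie in the boundary, include every compact convex subset of the $d$-dimensional ball. Theorem 6 attains his dimension with a set generated by finitely many rational matrices. Chen (2026) recently proved an analogue of Theorem 7 for entropy cones, using projections of faces. The last two works also use a convex curve to label the sets being represented, as we do in Section 4.

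## 1 Background

**Parameters:** A PSR of *size* $n$ has an $n\times n$ matrix $M_{ao}$ and a vector $m_{ao}\in\mathbb R^n$ for each of finitely many actions $a$ and observations $o$. For a test $t=a_1o_1\ldots a_ko_k$, put $M_t=M_{a_1o_1}\cdots M_{a_ko_k}$ and $m_t=M_{a_1o_1}\cdots M_{a_{k-1}o_{k-1}}m_{a_ko_k}$. The prediction for $t$ from the state $s$ is $s^\top m_t$. Size does not count observations, and our models may have many of them.

**Valid states:** The *valid set* $V$ consists of the vectors $s$ such that, for all nonempty tests $t$ and actions $a$,

$$s^\top m_t\ge0,\qquad \sum_o s^\top m_{ao}=1,\qquad s^\top m_t=\sum_o s^\top m_{tao}. \tag{1}$$

These conditions are equivalent to those of Wolfe (2010). A model is *valid* if its initial state $s_\phi$ lies in $V$. It is *minimal* if the vectors $m_t$ span $\mathbb R^n$ and so do the vectors $s_\phi^\top M_t$, with the empty test included. A change of basis, rational when the parameters are, turns a minimal model into one whose coordinates are predictions of core tests. Our statements about valid sets therefore hold for both linear and transformed PSRs.

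**Hidden Markov models:** Our constructions use one action, which we omit from the notation. A *positive HMM* is a model in which every $M_o$ has positive entries, $\sum_oM_o$ is row-stochastic, and $m_o=M_o\mathbf 1$. Its observations are emitted on transitions. Its valid set contains the belief simplex and may also contain signed vectors.

**Sections:** A *convex body* in $\mathbb R^d$ is a compact convex set with nonempty interior. A *section* of $V$ is its intersection with an affine subspace. The section is *proper* if it meets the relative interior of $V$.

## 2 Generating Constraints

The first lemma turns a finitely generated family of inequalities into a PSR without adding a dimension. Rank-one resets are used in a similar way by Fanizza, Lumbreras, & Winter (2022).

**Lemma 1.** *Let $\mathcal G$ be a finite set of $n\times n$ matrices, $F$ a finite set of nonzero vectors, and $\bar m$ an interior point of the cone generated by $F$. Let $C$ be the set of $s$ with $s^\top Gf\ge0$ for all $f\in F$ and all products $G$ of matrices in $\mathcal G$, including the empty product. If $C$ has nonempty interior, then the compact set $\{s\in C:s^\top\bar m=1\}$ is the valid set of a minimal valid PSR of size $n$ with one action.*

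*The PSR can be chosen rational if the data are rational. It can simultaneously be chosen to be a positive HMM if $\bar m=\mathbf 1$ and all entries in $\mathcal G$ and $F$ are positive.*

*Proof.* Since $\bar m$ is interior, $s^\top\bar m$ is at least a positive multiple of $|s|$ on $C$. This gives compactness. Choose a basis $s_1,\ldots,s_n$ in the interior of $C$ with $s_i^\top\bar m=1$, and take $s_\phi=s_1$. Use one observation for each of the matrices

$$\epsilon G\quad(G\in\mathcal G),\qquad \epsilon f s_i^\top\quad(f\in F,\ 1\le i\le n),\qquad f_0s_1^\top .$$

Here $f_0=\bar m-\sum M_o\bar m$, summed over the first two kinds of observation. Take $\epsilon>0$ so small that $f_0$ is interior to the cone generated by $F$. Set $m_o=M_o\bar m$.

Then $\sum_om_o=\bar m$, so the last two conditions in Equation 1 reduce to $s^\top\bar m=1$. Each map $s^\top\mapsto s^\top M_o$ preserves $C$, so all predictions from $C$ are non-negative. Conversely, every $s^\top Gf$ is a positive multiple of a prediction.

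The vectors $m_o$ include $\epsilon F$, which spans $\mathbb R^n$. The vectors $s_1^\top M_o$ include positive multiples of every $s_i^\top$. Thus the model is minimal. For the last assertions, choose $\epsilon$ and the $s_i$ rational, and choose the $s_i$ positive in the positive case. □

We use the lemma in two forms, both starting from finitely many affine maps of $\mathbb R^{n-1}$.

**Forward form:** Let $P$ be a polytope, and let $V$ be the set of points of $P$ that remain in $P$ under every composition of the maps. If $V$ has nonempty interior, then $\{1\}\times V$ is a valid set. To see this, let $F$ consist of the facet inequalities of $P$ and let $\bar m=(1,0,\ldots,0)$.

**Dual form:** Choose finitely many *seed* points, and a point $\bar m$ interior to their convex hull. Identify a point $p$ with the column vector $(1,p)$, and a state vector with an affine function of $p$. Then $C$ consists of the affine functions that are non-negative on the orbit of the seeds, and the normalization is $s(\bar m)=1$.

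The second lemma lets a real vector store infinitely many instructions and penalizes any misreading of them. For a finite or infinite word $w$ of digits, write $[w]=\sum_iw_i\beta^{-i}$.

**Lemma 2.** *Let $\beta\ge2$, and let $\Gamma\subset[0,\beta-1]^k$ be a finite set of digits at pairwise sup-norm distance at least $10$. Let $\theta=[\omega]$ for an infinite word $\omega$ over $\Gamma$. For a finite word $w$ over $\Gamma$, put*

$$\theta_w=\beta^{|w|}(\theta-[w]).$$

*If $\omega=w\omega'$, then $\theta_w=[\omega']\in[0,1]^k$. If $w$ is not a prefix of $\omega$, then $|\theta_w|_\infty\ge9$.*

*Proof.* We have $\theta_{w\gamma}=\beta\theta_w-\gamma$, which gives the first claim. At the first mismatch the norm is at least $10-1$. Each later digit preserves this bound, because $9\beta-(\beta-1)\ge9$. □

For a word $u=b_1\ldots b_k$ of vectors with entries $\pm1$, we write $v_u=\sum_i2^{-i}b_i$. Every point of the cube with sides $[-1,1]$ is within $2^{-k}$, in sup norm, of some $v_u$ with $|u|=k$.

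## 3 Hyperplane Sections

Fix $d\ge2$ and a convex body $K\subset\mathbb R^d$. After translating and scaling, $0$ is interior to $K$ and $|\xi|_1\le1/2$ on $K$. We construct affine maps of $\mathbb R^{d+1}$ for the forward form of Lemma 1.

There is only one spare dimension, so the coordinates must be used twice. One family of maps packs a supporting inequality of $K$ into two numbers. A second family compares those numbers with a stored list. The two families work at opposite ends of a long region, where neither can violate the constraints of the other.

### 3.1 The Maps

A *sector* is a pair $\alpha=(i,\sigma)$ with $1\le i\le d$ and $\sigma=\pm1$. Let $x_\alpha(\xi)$ be $\xi$ with coordinate $i$ deleted, and let $z_\alpha(\xi)=\sigma\xi_i$. For $v\in[-1,1]^{d-1}$, define the continuous function

$$h_\alpha(v)=\max_{\xi\in K}\big(-z_\alpha(\xi)-v\cdot x_\alpha(\xi)\big)\in(0,1].$$

Every nonzero normal vector can be scaled to have sup norm one. Therefore

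$$\xi\in K\iff z_\alpha(\xi)+v\cdot x_\alpha(\xi)+h_\alpha(v)\ge0\quad\text{for all }\alpha,v. \tag{2}$$

Let $J=2^{d-1}+2d$ and $\beta=10(J+12)\ge180$. Assign distinct digits $\gamma_b,\gamma_\alpha\in\{10,20,\ldots,10J\}$ to the vectors $b\in\{-1,1\}^{d-1}$ and the sectors $\alpha$. The planar digit set $\Gamma$ consists of

- $(\gamma,0)$ for $\gamma\in\{0,10,\ldots,10J\}$;
- the *flag* $g_*=(10(J+1),0)$;
- $g(\tau)=\big(10(J+2+(\tau\bmod10)),\ \tau\big)$ for $\tau=0,\ldots,\beta-1$.

Both $\Gamma$ and its set of first coordinates satisfy the hypothesis of Lemma 2.

For a point $p=(y,x,z)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$, write

$$Y=(y,x_1),\qquad \zeta=z-y^2,\qquad \eta=100-z-|Y|^2,\qquad \xi(p)=(x,\ z/50-1).$$

We specify each map through $\zeta$ or $\eta$, with primes denoting the image:

$$
\begin{aligned}
D_b:&\quad y'=\frac{y+\gamma_b}{\beta},&& x'=\frac{x}{2\beta^2},&& \zeta'=\frac{\zeta+b\cdot x/2}{\beta^2};\\
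O_\alpha:&\quad y'=\frac{\gamma_\alpha}{\beta},&& x'=\frac{x_\alpha(\xi(p))}{\beta^2},&& \zeta'=\frac{z_\alpha(\xi(p))}{\beta^2}+8\Big(y+\frac12\Big);\\
S_g:&\quad Y'=\frac{Y+g}{\beta},&& x'_i=0\ \ (i>1),&& \eta'=\frac{\eta}{\beta^2}\qquad(g\in\Gamma);\\
T:&\quad Y'=\frac{(y,-1)+g_*}{\beta},&& x'_i=0\ \ (i>1),&& \eta'=\frac{\zeta-1}{\beta^2}.
\end{aligned}
$$

The quadratic terms cancel in the expression for $z'$, so every map is affine in $(y,x,z)$.

Section 3.2 chooses an infinite word $\omega$ over $\Gamma$. With $\theta=[\omega]$, define

$$R=\{|y|\le1,\ |x|_1\le1,\ -1\le z\le101\},\qquad H=\{|Y-\theta|^2+\eta\ge0\}.$$

The set $H$ is a half-space, so $P=R\cap H$ is a polytope. Let $V$ be the set of points of $P$ that stay in $P$ under all compositions of the maps.

Write $S_w=S_{w_1}\circ\cdots\circ S_{w_m}$, and for $u=b_1\ldots b_k$ write $D_u=D_{b_k}\circ\cdots\circ D_{b_1}$. Empty words are allowed. Call $p$ *upper-safe* if $S_wp\in H$ for all $w$. Call it *lower-safe* if $TD_up$ is upper-safe for all $u$. Every point of $V$ has both properties. Direct substitution gives

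$$S_wp\in H\iff |Y-\theta_w|^2+\eta\ge0, \tag{3}$$

$$S_wTp\in H\iff (y-c)^2+(1+r)^2-1+\zeta\ge0,\quad\text{where }(c,r)=\theta_{wg_*}, \tag{4}$$

$$y(D_up)=[\gamma_{b_k}\ldots\gamma_{b_1}]+\beta^{-k}y,\qquad \zeta(D_up)=\beta^{-2k}(\zeta+v_u\cdot x). \tag{5}$$

Suppose that $|y|\le1$ and that $wg_*$ is not a prefix of $\omega$. By Lemma 2, the left side of the inequality in Equation 4 is then at least $63+\zeta$. If $wg_*$ is a prefix, then $r\ge0$ and that side is at least $\zeta$.

### 3.2 Storing the Body

The word $\omega$ contains one block for each sector $\alpha$ and each word $u=b_1\ldots b_k$, in any order. Put $m=k+1$, and let $r_0>0$ solve

$$(1+r_0)^2-1=\beta^{-2m}h_\alpha(v_u).$$

Round $r_0$ up to a multiple of $\beta^{-3m}$. Since $r_0\le\beta^{-2m}/2$, the result is less than $\beta^{-2m}$. It therefore equals $\sum_{i=2m+1}^{3m}\tau_i\beta^{-i}$ for some $\tau_i\in\{0,\ldots,\beta-1\}$. The block is

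$$g_*,\ (\gamma_{b_k},0),\ldots,(\gamma_{b_1},0),(\gamma_\alpha,0),\ \underbrace{(0,0),\ldots,(0,0)}_{m},\ g(\tau_{2m+1}),\ldots,g(\tau_{3m}).$$

Let $(c,r)$ be the value of the infinite tail following this block's flag. Let $c_{\alpha,u}=[\gamma_{b_k}\ldots\gamma_{b_1}\gamma_\alpha]$. Whatever the later blocks are,

$$0\le c-c_{\alpha,u}\le\beta^{-2m},\qquad 0\le r-r_0\le2\beta^{-3m}.$$

It follows that

$$\beta^{2m}\big((c_{\alpha,u}-c)^2+(1+r)^2-1\big)=h_\alpha(v_u)+\epsilon_{\alpha,u},\qquad 0\le\epsilon_{\alpha,u}\le9\beta^{-m}. \tag{6}$$

The next lemma shows that the maps recover exactly the inequalities of one sector.

**Lemma 3.** *Let $p$ have $y=\gamma_\alpha/\beta$, $x=x^\circ/\beta^2$, and $\zeta=z^\circ/\beta^2$. If $p$ is lower-safe, then*

$$z^\circ+v\cdot x^\circ+h_\alpha(v)\ge0\quad\text{for all }v\in[-1,1]^{d-1}. \tag{7}$$

*The converse holds when $|x^\circ|_1+|z^\circ|\le1$.*

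*Proof.* By Equation 5, the point $D_up$ has $y=c_{\alpha,u}$ and $\zeta=\beta^{-2m}(z^\circ+v_u\cdot x^\circ)$, where $m=|u|+1$. Apply Equation 4 to this point, with $wg_*$ ending at the flag of block $(\alpha,u)$. By Equation 6, the resulting inequality is

$$z^\circ+v_u\cdot x^\circ+h_\alpha(v_u)+\epsilon_{\alpha,u}\ge0. \tag{8}$$

Letting $|u|\to\infty$ with $v_u\to v$ proves Equation 7.

For the converse, fix $u$ and note that $\zeta(D_up)\ge-\beta^{-2m}$. There are three cases for $w$.

- If $wg_*$ is not a prefix of $\omega$, the inequality in Equation 4 holds by the bound $63+\zeta$.
- If $wg_*$ ends at the flag of block $(\alpha,u)$, the inequality is Equation 8, which follows from Equation 7.
- Otherwise $wg_*$ ends at the flag of a different block. The first coordinates after that flag do not begin with $\gamma_{b_k}\ldots\gamma_{b_1}\gamma_\alpha$, because the digits up to the first sector digit identify the block. Lemma 2 in dimension one gives $|c-c_{\alpha,u}|\ge9\beta^{-m}$. Since $r\ge0$, the left side is at least $80\beta^{-2m}$. □

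### 3.3 Other Compositions of the Maps

The definition of $V$ allows the maps in any order. We now show that the unintended orders impose no further constraints on the section.

Let $W_0$ be the set of points of $R$ that are both upper-safe and lower-safe. Let $W=W_0\cap\{y\ge-1/4\}$.

**Lemma 4.** *The maps $D_b$, $S_g$, and $T$ send $W_0$ into $W$, and each $O_\alpha$ sends $W$ into $W$. Moreover, $W_0$ contains $R\cap\{2\le z\le98\}$.*

*Proof.* A point of $R$ with $z\le98$ has $\eta\ge0$, so it is upper-safe by Equation 3. A point of $R$ with $\zeta\ge1$ has $\zeta(D_up)\ge0$ and $|y(D_up)|\le1$ for all $u$. It is lower-safe by the bounds following Equation 5. This applies in particular when $z\ge2$, which proves the last assertion.

Every map sends a point of $R$ to a point with $-1/\beta\le y'\le1$ and $|x'|_1\le1$. For $O_\alpha$ this uses $|\xi(p)|_1\le3$. It remains to check $z'$ and safety.

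- Let $p\in W_0$. Then $D_bp$ is lower-safe by definition. It has $|\zeta'|\le1/100$, so $-1\le z'\le2$ and it is upper-safe.
- Let $p\in W_0$. Then $S_gp$ and $Tp$ are upper-safe by definition. They have $|\eta'|\le1/100$, so $97\le z'\le101$ and they are lower-safe.
- Let $p\in W$. Then $2\le8(y+1/2)\le12$, so $O_\alpha p$ has $1\le\zeta'\le13$ and $1\le z'\le14$. It has both safety properties. □

**Theorem 5.** *For $d\ge2$, every convex body in $\mathbb R^d$ is affinely equivalent to a proper hyperplane section of the valid set of a minimal valid PSR with size $d+2$, one action, and real parameters. The number of observations depends only on $d$.*

*Proof.* We have $W_0\subset P$. By Lemma 4, $W\subset V$, so $V$ has nonempty interior and the forward form of Lemma 1 applies. Lemma 4 also shows that a point $p\in W_0$ belongs to $V$ whenever $O_\alpha p\in W$ for every $\alpha$.

Parameterize the hyperplane $y=-1/2$ by

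$$\iota(\xi)=\big(-1/2,\ (\xi_1,\ldots,\xi_{d-1}),\ 50(1+\xi_d)\big).$$

The point $O_\alpha\iota(\xi)$ has the form in Lemma 3, with $x^\circ=x_\alpha(\xi)$ and $z^\circ=z_\alpha(\xi)$. If $\iota(\xi)\in V$, these points are all lower-safe, and Equation 2 gives $\xi\in K$.

Conversely, let $\xi\in K$. Then $\iota(\xi)$ lies in $R$ and has $25\le z\le75$, so it belongs to $W_0$. Each $O_\alpha\iota(\xi)$ is lower-safe by Lemma 3. It lies in $R$ with $y\ge0$ and $z\le2$, so it belongs to $W$. Hence $\iota(\xi)\in V$, and the section is exactly $\iota(K)$.

The same argument applies to $(-1/2-\epsilon,0,50)$, for which $x^\circ=0$ and $z^\circ=-8\beta^2\epsilon$. This point is in $V$ when $0<8\beta^2\epsilon\le\min_{\alpha,v}h_\alpha(v)$. Thus $V$ has points strictly on both sides of the hyperplane, and the section is proper.

Finally, the numbers of maps and of inequalities defining $P$ depend only on $d$. □

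Theorem 9 in the Appendix shows that size $d+1$ fails for the unit ball of $\ell_4$.

## 4 One Model for All Convex Sets

In Theorem 5 the body is stored in the parameters. With one more dimension, it can instead be stored in the position of the section. The parameters can then be fixed, rational, and positive.

**Theorem 6.** *For each $d\ge2$ there is a minimal positive HMM with $d+3$ states and rational parameters such that every nonempty compact convex subset of $\mathbb R^d$ is affinely equivalent to an exposed face of its valid set.*

*Proof.* **The model.** We use the dual form, with points $(c,q,v)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Write $\delta=q-c^2$, and let $e_i$ be the unit vectors of $\mathbb R^d$.

Take the digits $0,10,20$, with $U_0=U_{10}=U_{20}=I$. Add one digit $\gamma\in\{30,40,\ldots\}$ for each elementary matrix $U_\gamma=I\pm e_ie_j^\top$, $i\ne j$. For an odd integer $\beta$ larger than all digits, define affine maps

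$$F_\gamma:\qquad c'=\frac{c+\gamma}{\beta},\qquad \delta'=\frac{\delta}{\beta^2},\qquad v'=\frac{U_\gamma v}{2\beta^2}.$$

The main seed is $F_{20}(0,0,e_1)$. The auxiliary seeds have $c=\pm1$, $q\in\{3,5\}$, and $v\in\{\pm e_1,\ldots,\pm e_d\}$. The point $\bar m=(0,4,0)$ is interior to their convex hull.

Choose a rational simplex $\Delta$ whose interior contains the origin and the auxiliary seeds. As $\beta\to\infty$, each $F_\gamma$ tends to zero uniformly on bounded sets. Fix $\beta$ so large that the main seed and every $F_\gamma(\Delta)$ lie in the interior of $\Delta$. In barycentric coordinates, the maps, the seeds, and $\bar m$ all have positive entries. Rescale the coordinates so that $\bar m=\mathbf1$. The cone $C$ contains the positive orthant, so Lemma 1 gives a minimal positive rational HMM. It depends only on $d$.

**The digits of a set.** Translate and scale the given set $K$ so that $0\in K\subset[-1,1]^d$. For a primitive integer vector $\nu$, let $h(\nu)=\max_{x\in K}(-\nu\cdot x)\ge0$. The inequalities $\nu\cdot x+h(\nu)\ge0$ define $K$.

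Write $U_w=U_{w_1}\cdots U_{w_m}$ and $F_w=F_{w_1}\circ\cdots\circ F_{w_m}$. We build $\omega$ with one block for each pair $(\nu,j)$, where $j\ge1$. Each block contains the digit $20$ once. We arrange that the prefix $w$ ending at that digit satisfies

$$U_we_1=\nu,\qquad h(\nu)<2^{|w|}\theta_w^2<h(\nu)+1/j. \tag{9}$$

The elementary matrices generate $\mathrm{SL}_d(\mathbb Z)$, which acts transitively on primitive vectors. We can therefore append digits that achieve the first condition.

Since $\beta$ is odd, $\log2/\log\beta$ is irrational. Hence there are arbitrarily large $N$ and $m$ with

$$h(\nu)<100\cdot2^N\beta^{-2m}<h(\nu)+1/j.$$

Append zeros and then the digit $20$, so that $|w|=N$. Continue with $m-1$ zeros, the digit $10$, and a long run of zeros. This makes $\theta_w$ as close as desired to $10\beta^{-m}$, regardless of later blocks, and establishes Equation 9.

**The face.** Consider the affine functions $s_x(c,q,v)=q-2\theta c+\theta^2+v\cdot x$. They satisfy

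$$s_x(F_w(c,q,v))=\beta^{-2|w|}\big((\theta_w-c)^2+\delta+2^{-|w|}x\cdot U_wv\big).$$

Also, $2^{-|w|}|U_wv|_1\le|v|_1$.

Let $x\in K$. Then $s_x$ is non-negative on the orbits of the auxiliary seeds, which start with $\delta\ge2$. The orbit of the main seed gives the inequalities

$$\theta_w^2+2^{-|w|}x\cdot U_we_1\ge0,\qquad w\text{ ending in }20.$$

These hold by Lemma 2 when $w$ is not a prefix of $\omega$, and by Equation 9 when it is. Conversely, letting $j\to\infty$ in Equation 9 shows that they force $x\in K$. Thus $s_x\in C$ exactly when $x\in K$.

For every infinite digit word with value $c$, the point $(c,c^2,0)$ is a limit of orbit points. Therefore $\{s\in V:s(\theta,\theta^2,0)=0\}$ is an exposed face. It contains $s_x/(4+\theta^2)$ for every $x\in K$.

Now let $s$ belong to this face. Replacing a late digit $10$ of $\omega$ by $0$ or by $20$ gives values $c$ approaching $\theta$ from either side. The polynomial $s(c,c^2,0)$ has degree at most two, is non-negative at those values, and vanishes at $\theta$. It is therefore $\lambda(c-\theta)^2$ for some $\lambda$. Normalization gives $\lambda=1/(4+\theta^2)$. Hence $s=s_x/(4+\theta^2)$ for some $x$, and this $x$ lies in $K$. □

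Theorem 10 in the Appendix shows that size $d+2$ fails, even for countably many models and arbitrary sections. In particular, Theorem 5 requires irrational parameters for some bodies.

## 5 Rational Parameters

Call a convex body *effectively closed* if it is the intersection of a recursively enumerable family of closed half-spaces with rational coefficients. This property characterizes what can be obtained when both the model and the section are rational.

**Theorem 7.** *For a convex body $K\subset\mathbb R^d$, $d\ge1$, the following are equivalent.*

1. *$K$ is effectively closed.*
2. *$K=\varphi^{-1}(V)$ for a rational affine map $\varphi$ and the valid set $V$ of a rational PSR.*
3. *Statement 2 holds for a minimal valid PSR of size $d+4$ with one action, with $\varphi$ injective and $\varphi(K)$ a proper section.*

*Proof.* Statement 3 implies statement 2. Pulling Equation 1 back through $\varphi$ shows that statement 2 implies statement 1.

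Assume statement 1. After a rational affine change,

$$\{|x|_1\le\rho\}\subset K\subset\{|x|_1\le1\}$$

for some rational $\rho>0$. Let $\mathcal L$ be the set of words $u$ over $\{-1,1\}^d$ such that $\rho+v_u\cdot x>0$ throughout $K$.

This language is recursively enumerable. Indeed, by compactness, the strict inequality holds on $K$ exactly when it holds on the intersection of the unit $\ell_1$ ball with finitely many of the listed half-spaces. Furthermore,

$$K=\{x:\rho+v_u\cdot x\ge0\text{ for all }u\in\mathcal L\}. \tag{10}$$

To see this, strictly separate a point outside $K$ by a function $\rho+v\cdot x$ that is positive on $K$. Then $|v|_\infty<1$, so $v$ can be replaced by a nearby $v_u$.

**A machine for the inequalities.** Counter machines can semidecide any recursively enumerable set (Minsky 1967). Hence there is a nondeterministic counter machine whose accepting runs output exactly the reversals of the words in $\mathcal L$. It writes letters while accumulating their code, then semidecides membership and clears its counters. We may assume one initial configuration and one accepting configuration. Each transition outputs at most one letter and changes at most one counter by one.

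We encode this machine arithmetically, following Conway (1972). Number its states $0,\ldots,\sigma-1$, and assign distinct primes $p_l$ to its counters. State $i$ with counter values $n_l$ has code $N=i+\sigma\prod_lp_l^{n_l}$. Let $\mu=\sigma\prod_lp_l$, and write $N=\mu m+j$ with $0\le j<\mu$.

The residue $j$ determines the state and which counters are zero. Each enabled transition multiplies $\prod_l p_l^{n_l}$ by $1$, by some $p_l$, or by some $1/p_l$. It therefore has the form

$$\mu m+j\ \mapsto\ \lambda m+\lambda',$$

with integers $\lambda\ge1$ and $\lambda'$ that depend only on $j$ and the transition. This gives finitely many rules. Let $N_0$ and $N_1$ be the initial and accepting codes.

**The model.** Use the dual form with points $(c,q,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^d$, and write $\delta=q-|c|^2$. One map sends $c$ to $c+(-\mu,1)$ and fixes $\delta$ and $v$. Each rule gives the map

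$$c'=(\lambda c_2+\lambda',\,0),\qquad \delta'=\lambda^2\big(\delta+(c_1-j)^2\big).$$

It sets $v'=(v+b)/2$ if the rule outputs $b$, and $v'=v$ if it has no output. The quadratic terms in $q'$ cancel, so these maps are affine.

The main seed has $c=(N_0,0)$, $\delta=0$, and $v=0$. The auxiliary seeds have $c\in\{\pm1\}^2$, $q\in\{3,5\}$, and $v\in\{\pm1\}^d$. Let $\bar m=(0,4,0)$.

Throughout the orbit, $c$ is integral, $\delta$ is a non-negative integer, and $|v|_\infty\le1$. Once $\delta$ is positive it stays positive. Thus an orbit point with $\delta=0$ comes from the main seed, with every rule applied at $c_1=j$. By induction, such a point has $c=(N-\mu m,m)$, where $N$ is the code of a configuration reached by a run. It also has $v=v_u$, where $u$ is the reversed output of that run. Conversely, every run can be simulated with $\delta=0$.

Put $\pi=|c-(N_1,0)|^2+\delta$, which is an affine function of $(c,q)$. On the orbit, $\pi$ is a non-negative integer. The values of $v$ that occur with $\pi=0$ are exactly the $v_u$ with $u\in\mathcal L$. Define

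$$s_x=\pi+\rho+v\cdot x.$$

For $x\in K$, this function is positive at all orbit points with $\pi\ge1$. By Equation 10, $s_x\in C$ exactly when $x\in K$.

Since $q\le2\pi+2N_1^2$ on the orbit, the function $s_0=\pi+\rho$ is bounded below there by a positive multiple of $1+|c|+q+|v|$. Hence $s_0$ is interior to $C$. Lemma 1 now gives statement 3, with $\varphi(x)=s_x/(4+N_1^2+\rho)$. □

### 5.1 Projecting the State

A non-computable section lying in the boundary need not prevent approximation of the whole valid set. A proper one does. Let $V_L$ be the set obtained from Equation 1 by imposing non-negativity only for tests of length at most $L$.

**Corollary 8.** *There is a minimal valid rational PSR of size five with the following properties.*

1. *No algorithm, given a rational vector and $k$, approximates its distance to $V$, or its nearest point in $V$, within $2^{-k}$.*
2. *Let $L(k)$ be the least $L$ such that every point of $V_L$ is within $2^{-k}$ of $V$. Then $L(k)$ is finite, but no computable function bounds it.*

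*Proof.* Let $\mathcal H\subset\{1,2,\ldots\}$ be the halting set, and put $\kappa=1-\sum_{i\in\mathcal H}4^{-i}$. This number is not computable, but $[-1,\kappa]$ is effectively closed. Apply Theorem 7 to that interval.

Choose a rational $\varrho>0$ such that $V$ contains the ball of radius $\varrho$ about $\varphi(0)$ in its affine hull. For $0\le x\le1$, let $s$ be the point of $V$ nearest to $\varphi(x)$, at distance $\epsilon$. If $\epsilon>0$, then $V$ contains $\varphi(0)+(\varrho/\epsilon)(\varphi(x)-s)$. A convex combination of this point with $s$ is $\varphi(\varrho x/(\varrho+\epsilon))$, so $\varrho x/(\varrho+\epsilon)\le\kappa$. Since $\kappa\le1$, we obtain

$$\operatorname{dist}(\varphi(x),V)\ge\varrho(x-\kappa). \tag{11}$$

The distance is zero for $0\le x\le\kappa$. Approximating distances on a sufficiently fine grid would therefore compute $\kappa$. Approximate nearest points give approximate distances, which proves the first claim.

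For the model of Lemma 1, the sets $V_L$ with $L\ge1$ are compact and decrease to $V$. Hence $L(k)$ is finite. The rational number $\max\{x\in[0,1]:\varphi(x)\in V_L\}$ is computable from $L$. When $L\ge L(k)$, Equation 11 places it between $\kappa$ and $\kappa+2^{-k}/\varrho$. A computable bound on $L(k)$ would again compute $\kappa$. □

## 6 Summary and Future Work

For compact sections of valid sets, the convexity theorem of Wolfe (2010) cannot be strengthened. For $d\ge2$, the least size that yields all $d$-dimensional convex bodies is $d+2$ if the model may depend on the body, and $d+3$ if it may not. Rational models and sections add only the requirement of effective closedness. A procedure that projects onto the valid set with guaranteed accuracy must therefore restrict the class of models.

We have not determined whether size $d+4$ in Theorem 7, or size five in Corollary 8, is optimal. We have also not tried to minimize the number of observations.

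## Appendix

This appendix proves the lower bounds that match Theorems 5 and 6. Both allow any number of actions, and neither assumes minimality.

**Theorem 9.** *For $d\ge2$, the unit ball of $\ell_4$ in $\mathbb R^d$ is not affinely equivalent to a section of the valid set of any PSR of size at most $d+1$.*

*Proof.* Suppose otherwise. The valid set lies in a hyperplane that misses the origin. So the size is $d+1$, the section is all of $V$, and $V$ spans $\mathbb R^{d+1}$. Equation 1 then implies that $\bar m=\sum_om_{ao}$ is independent of $a$, and that $m_{ao}=M_{ao}\bar m$. Since $V$ is compact, the cone over it is

$$C=\{s:s^\top M_t\bar m\ge0\text{ for all }t,\text{ including the empty test}\}.$$

Choose coordinates in which $s^\top\bar m=s_0$ and

$$C=\{s_0\ge0,\ f(s)\ge0\},\qquad f(s)=s_0^4-s_1^4-\cdots-s_d^4.$$

Each matrix $A=M_{ao}^\top$ maps $C$ into $C$. Consider the closed subset of $\partial C\setminus\{0\}$ on which $As\in\partial C$. Either it is nowhere dense, or $f(As)$ vanishes on an open piece of the smooth real hypersurface $f=0$. The form $f$ is nonsingular in at least three variables, hence irreducible. In the second case, therefore, $f(As)=\lambda f(s)$ identically, with $\lambda\ge0$.

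If $\lambda=0$, the range of $A$ lies in $\{f=0\}$. It meets $\{s_0=0\}$ only at the origin, so $A$ has rank at most one.

If $\lambda>0$, taking Hessian determinants gives

$$(\det A)^2\prod_i(As)_i^2=\lambda^{d+1}\prod_is_i^2.$$

Unique factorization and comparison of coefficients show that $A$ is a positive multiple of a signed permutation matrix. Call these $A$ *symmetries*. The corresponding signed permutations generate a finite group $G$ that preserves $C$ and $s_0$.

Split each test at its first matrix that is not a symmetry. This shows that $C$ is the intersection of $\{s_0\ge0\}$ with the finitely many sets $\{s:Ags\in C\}$, where $g\in G$ and $A$ is not a symmetry.

The boundary of each of these sets meets $\partial C\setminus\{0\}$ in a nowhere dense set. For $A$ of rank at least two, this follows from the classification above. For rank at most one, the set is the whole space or a half-space containing $C$. The boundary of such a half-space touches $C$ along at most one ray, by strict convexity of the ball.

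Some nonzero point of $\partial C$ is therefore interior to all the sets, and hence interior to $C$. This is a contradiction. □

The last proof is a dimension count of the kind used by Bessaga (1958) and Klee (1960).

**Theorem 10.** *Let $d\ge2$. For any countable family of PSRs of size at most $d+2$, some convex body in $\mathbb R^d$ is not affinely equivalent to a section of any of their valid sets.*

*Proof.* Each valid set is closed and convex, with dimension at most $d+1$. A $d$-dimensional section is either proper or a $d$-dimensional face in the relative boundary. There are only countably many such faces, since their relative interiors are disjoint open subsets of that boundary.

Intersect the valid sets and these faces with balls of integer radius. We obtain countably many compact convex sets $V_j$ such that every compact $d$-dimensional section is a proper section of some $V_j$. Regard each $V_j$ as a body in its affine hull, with support function $h_j$.

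Suppose that $K$ has $0$ in its interior and is affinely equivalent to such a section. Then $K=\varphi^{-1}(V_j)$ for an affine map $\varphi$ with $\varphi(0)$ interior to $V_j$. The gauge of $K$ at $u$ is

$$\max_{|\nu|=1}\frac{\nu\cdot(\varphi(u)-\varphi(0))}{h_j(\nu)-\nu\cdot\varphi(0)}.$$

This is locally Lipschitz in $\varphi$, which has at most $(d+1)^2$ real parameters. Fix $N>(d+1)^2$ distinct unit vectors $u_1,\ldots,u_N$. The vectors of gauge values at these points, over all $j$ and $\varphi$, form a null set in $\mathbb R^N$.

On the other hand, for all $r_1,\ldots,r_N$ sufficiently close to $1$, the convex hull of the points $r_iu_i$ and the ball of radius $1/2$ has gauge $1/r_i$ at $u_i$. These gauge vectors fill an open set, so one of the bodies is missed. □
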